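\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}

\title{Deterministic inner codes for blind deconvolution and demixing with few paths, and a lower bound for the hierarchical RIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sparse blind deconvolution asks for an $s$-sparse filter $h\in\R^\mu$ and a $\sigma$-sparse signal $b\in\R^n$, given the circular convolution $h*(Qb)$. The guarantees of Flinth et al.\ use an encoder $Q=UA$, with a compressed sensing matrix $A$ having $m$ rows and a Gaussian inner code $U$. They rest on the hierarchical restricted isometry property (HiRIP). We study what can be gained by designing the encoder.

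We construct a deterministic $U$ for every length $\mu\gtrsim s(s+m^{1+o(1)})$. A near-linear-time algorithm with constant noise amplification then reduces the problem to $s$ calls of a decoder for $A$. If $s\le m$ and $A$ has the optimal number of rows, this length is within a factor $m^{o(1)}$ of what any stable scheme for hierarchically sparse signals needs. Coherence criteria require $\mu\gtrsim s^2m$. The construction avoids the HiRIP and extends to demixing with one antenna.

We also show that the HiRIP has a cost that no design removes. If $n\ge2$ and $m_0=\sigma\log(en/\sigma)\le\log\mu$, an $(s,2\sigma)$-HiRIP constant bounded away from $1$ forces $\mu\gtrsim s\,m_0^{0.7}(\log\mu)^{0.3}$ for every $Q$.
\end{abstract}

\section{Introduction}
In \emph{blind deconvolution}, a receiver observes the circular convolution
\[
 [h*x]_i=\sum_{k\in[\mu]}h_kx_{i-k},\qquad [\mu]=\{0,\dots,\mu-1\},
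\]
and knows neither factor. In wireless communication, $x$ is the transmitted sequence and the non-zero entries of $h$ describe the propagation paths. We consider the \emph{bi-sparse} problem: $h$ is $s$-sparse, and $x=Qb$ for a known encoder $Q\in\R^{\mu,n}$ and a $\sigma$-sparse signal $b$. Both supports are unknown. Since $Q$ is chosen by the system designer, one may ask whether it has to be random, and whether a good choice shortens the transmission.
\smallskip

{\bf Hierarchical sparsity.}
Let $\tau_k$ be the circular shift by $k$. The map $(h,b)\mapsto h*(Qb)$ lifts to the linear operator
\[
 \calC(w)=\sum_{k\in[\mu]}\tau_kQw_k,\qquad w=(w_k)_{k\in[\mu]}\in(\R^n)^\mu .
\]
A block vector $w$ is \emph{$(s,\sigma)$-sparse} if it has at most $s$ non-zero blocks and all of them are $\sigma$-sparse. The tensor $h\otimes b=(h_kb)_k$ is an example. The HiRIP constant $\delta_{(s,\sigma)}(\calC)$ is the supremum of $|\norm{\calC(w)}^2-1|$ over such $w$ of unit norm. A small HiRIP constant guarantees that the algorithm HiHTP succeeds \cite{hihtp}.

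Throughout, $1\le s\le\mu$, $1\le\sigma\le n$ and
\[
 m_0=\sigma\log(en/\sigma).
\]
Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.
\smallskip

{\bf Previous work.}
Flinth, Roth, Gro\ss, Eisert and Wunder \cite{source} take $Q=UA$, with a restricted isometry $A\in\R^{m,n}$ and a Gaussian $U\in\R^{\mu,m}$. They obtain the HiRIP for $\mu\gtrsim s^2\log\mu+s^2\sigma\log n$. Flinth, Roth and Wunder \cite{journal} improve this to
\begin{equation}\label{eq:known}
 \mu\gtrsim s\log^2(s)\log(\mu)\log(\mu m)+s\sigma\log n .
\end{equation}
Both works demix $S$ active users out of $N$ from about $S\log N$ mixtures. Fewer samples suffice for spectrally flat signals in random dictionaries \cite{lee}.

Worst-case guarantees for deterministic block-sparse systems are usually derived from block coherence \cite{eldar,calderbank}. Here, that route cannot go below $\mu\asymp s^2m$; see Sec.~\ref{sec:main}. The explicit restricted isometries of Bourgain et al.\ \cite{bourgain} pass the analogous barrier for ordinary sparsity by a small power, but they are not operators of the form $\calC$. We know of no earlier deterministic inner code that is stable for all supports at a length close to $sm$.

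Our construction combines several known ideas. Massey and Mathys \cite{massey} let asynchronous users send on sparse time patterns and repair the collisions by coding. Our patterns are variants of the polynomial constructions of Sidon sets and optical orthogonal codes \cite{ruzsa,moreno}. We repair collisions by error correction over the reals \cite{candestao}, using Indyk's explicit version \cite{indyk} of Kashin's subspaces \cite{kashin} and the iteration of Ref.~\cite{bhatia}. Order statistics locate the paths, as in sketching \cite{charikar}. Our contribution is to obtain from these a uniform Euclidean error bound with unknown delays.

Logarithmic losses in the restricted isometry property are known for randomly sampled Fourier matrices \cite{bandeira} and, by an example of Bourgain, for arbitrary proportional subsets of the Walsh system \cite{gmpt}. Our lower bound concerns arbitrary encoders on cyclic groups. It uses Szemer\'edi's cube argument \cite{szemeredi} and the product test functions from the theory of $\Lambda(p)$ sets \cite{fournier}.
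\smallskip

{\bf Outline.}
Sec.~\ref{sec:main} presents the inner code, its decoder and the accompanying lower bounds. Sec.~\ref{sec:multi} treats several users. Sec.~\ref{sec:lower} proves the lower bound for the HiRIP.

\section{Main Result}\label{sec:main}
{\bf Model for $Q$.}
We keep the factorization $Q=UA$. We assume that $A\in\R^{m,n}$ has a decoder $\Delta$ with
\begin{equation}\label{eq:outer}
 \norm{\Delta(Ab+e)-b}\le\kappa_A\norm e\qquad\text{for all $\sigma$-sparse $b$ and all $e$.}
\end{equation}
Standard compressed sensing provides this with $m\asymp m_0$ and constant $\kappa_A$ \cite{FR}. The choice $A=\id$ is also allowed. With $v_k=Aw_k$, a noisy observation reads
\begin{equation}\label{eq:obs}
 y=\sum_{k\in[\mu]}\tau_kUv_k+e .
\end{equation}
We write $v_T$ for the restriction of $v=(v_k)_k$ to the blocks in $T$. For a sufficiently large absolute constant $C_0$, put
\[
 \Lambda(m)=\exp\big(C_0(\log\log(m+16))^2\big)=m^{o(1)} .
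\]
Running times count arithmetic operations, with square roots and roots of unity available.

\begin{theo}\label{th:main}
Assume that
\begin{equation}\label{eq:length}
 \mu\ge Cs\big(s+m\Lambda(m)\big).
\end{equation}
One can construct, deterministically and in time polynomial in $\mu$, an isometry $U\in\R^{\mu,m}$ and a decoder with the following property. For all $v\in(\R^m)^\mu$, $e\in\R^\mu$ and $\eta\in(0,1)$, the decoder maps the observation \eqref{eq:obs} to a vector $\hat v$ with at most $s$ non-zero blocks such that
\begin{equation}\label{eq:error}
 \norm{\hat v-v}\le C\Big(\norm e+\norm{v_{T^c}}+\frac1{\sqrt s}\sum_{k\notin T}\norm{v_k}\Big)+\eta\norm y
\end{equation}
for every set $T$ of $s$ delays. It uses $O(\mu\log\mu\,\log(\mu/\eta))$ operations.

A randomized variant of $U$ satisfies \eqref{eq:error}, simultaneously for all inputs and with probability at least $1-2e^{-m}$, as soon as $\mu\ge Cs(s+m)$. Its decoder uses $O(\mu(m+\log\mu)\log(\mu/\eta))$ operations.
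\end{theo}

\begin{cor}\label{cor:main}
Let $Q=UA$, with $U$ as in Theorem~\ref{th:main} and $A$ satisfying \eqref{eq:outer}. For every $(s,\sigma)$-sparse $w$, in particular for every bi-sparse $h\otimes b$, the decoder followed by at most $s$ calls of $\Delta$ maps $y=\calC(w)+e$ to some $\hat w$ with
\[
 \norm{\hat w-w}\le\kappa_A\big(C\norm e+\eta\norm y\big).
\]
\end{cor}
\begin{proof}
Set $\hat w_k=\Delta(\hat v_k)$, noting that $\Delta(0)=0$. By \eqref{eq:outer}, $\norm{\hat w_k-w_k}\le\kappa_A\norm{\hat v_k-v_k}$ for every $k$. Apply \eqref{eq:error} with a set $T$ containing the non-zero blocks of $w$.
\end{proof}

Letting $\eta\to0$, a guarantee of this kind implies
\begin{equation}\label{eq:stable}
 \norm{w-w'}\le\kappa\norm{\calC(w-w')}\qquad\text{for all $(s,\sigma)$-sparse $w,w'$,}
\end{equation}
with $\kappa=C\kappa_A$. The next statement accounts for both terms in \eqref{eq:length}. Its first part is the usual packing bound.

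\begin{prop}\label{prop:limits}
Let $Q$ have columns of norm at most $1$ and satisfy \eqref{eq:stable}.
\begin{enumerate}
\item[(i)] We have $\mu\ge c\,sm_0/\log(1+2\kappa)$.
\item[(ii)] Suppose that $n\ge2$ and that all columns of $Q$ are supported in a set $\Gamma$. Then $|\Gamma|>s$. If, in addition, there are $s$ translates of $\Gamma$ each of which has at least half of its points outside the others, then $\mu>s^2/2$.
\end{enumerate}
\end{prop}

{\bf Discussion.}
Suppose that $s\le m\asymp m_0$. By part (i), the deterministic code has optimal length for hierarchically sparse signals up to the factor $\Lambda(m)$. The randomized variant is optimal up to a constant. By part (ii), the term $s^2$ is unavoidable for codes that keep the echoes mostly apart. The decoder never forms the lifted vector, whereas a gradient step of HiHTP computes $\mu n$ numbers.

For comparison, let $U$ be any isometry. The Fourier transform of $k\mapsto U^*\tau_kU$ takes positive semidefinite values of rank at most one, whose traces average to $m$. Parseval's identity gives $\sum_k\norm{U^*\tau_kU}_F^2\ge m^2$, and the term $k=0$ equals $m$. Hence
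\[
 \max_{k\ne0}\norm{U^*\tau_kU}^2\ge\frac{m-1}{\mu-1}.
\]
For $m\ge2$, a criterion that asks for block coherence $O(1/s)$ therefore needs $\mu\gtrsim s^2m$. At $s=m$, this is $m^3$, while \eqref{eq:length} is $m^{2+o(1)}$.

Our code passes this barrier by giving up the upper half of the HiRIP. It has only $d=O(s+m\Lambda(m))$ non-zero rows. Let $u_1,\dots,u_s$ be the longest ones, in positions $\gamma_1,\dots,\gamma_s$, and let $v$ have the blocks $v_{-\gamma_j}=u_j$. Without noise, $y_0=\norm v^2\ge sm/d$, so $\norm y^2\ge(sm/d)\norm v^2$. Thus the HiRIP fails for $A=\id$, $\sigma=m$ and $\Lambda(m)\ll s\le m$.

We do not derandomize $A$, which is the explicit construction problem of ordinary compressed sensing. For $A=\id$, the whole scheme is deterministic. The constants in the deterministic construction are large, and we have not optimized them.
\smallskip

{\bf Proofs.}
The code spreads a vector over $d$ amplitudes and sends these at $d$ prescribed times. We begin with the times, allowing several users for later use.

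\begin{lem}\label{lem:times}
Let $p$ be prime, $r\ge2$, $1\le u\le p$, $N\le p^{r-2}$ and $\mu\ge2p(p-1)$. There are explicit sets $\Gamma_i\subset[\mu]$, $i\in[N]$, of size $u(p-1)$ such that, modulo $\mu$,
\[
 |(\Gamma_i+k)\cap(\Gamma_{i'}+k')|\le ru^2\qquad\text{whenever }(i,k)\ne(i',k').
\]
\end{lem}
\begin{proof}
Let $g$ be a primitive root modulo $p$. Choose distinct polynomials $\phi_i$ in the span of $z^3,\dots,z^r$ over $\Z_p$, and set
\[
 f_{i,j}(z)=z+jz^2+\phi_i(z),\qquad
 \Gamma_i=\{(x,f_{i,j}(g^x)):x\in\Z_{p-1},\ j\in[u]\}\subset\Z_{p-1}\times\Z_p .
\]
These $u(p-1)$ points are distinct. A point of $(\Gamma_i+(\alpha,\beta))\cap\Gamma_{i'}$ corresponds to a pair $j,j'$ and a root $z=g^x$ of
\[
 f_{i,j}(z)+\beta-f_{i',j'}(g^\alpha z).
\]
If this polynomial is zero, its constant and linear coefficients give $\beta=0$ and $\alpha=0$, and then $i=i'$. In every other case it has at most $r$ roots. This proves the bound in $\Z_{p-1}\times\Z_p\cong\Z_\nu$, where $\nu=p(p-1)$.

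Now regard the sets as subsets of $[\nu]\subset[\mu]$. Since $\mu\ge2\nu$, all pairs $(\gamma,\gamma')\in\Gamma_i\times\Gamma_{i'}$ with $\gamma'-\gamma\equiv k-k'\pmod\mu$ have the same integer difference. If $k\ne k'$, this difference is non-zero modulo $\nu$. The bound therefore carries over.
\end{proof}

The deterministic part of the next lemma is essentially due to Indyk \cite{indyk}. We prove the form that we need, using the following case of the extractor theorem of Guruswami, Umans and Vadhan \cite{guv}. For integers $1\le k\le a$ and $\delta\in(0,1/2)$, there is a polynomial-time map
\[
 E:\{0,1\}^a\times[D]\to\{0,1\}^{\lceil k/2\rceil},\qquad D\le(a/\delta)^C,
\]
with this property: if $X$ has all atoms at most $2^{-k}$, and $Y$ is uniform and independent of $X$, then $E(X,Y)$ is within $\delta$ of uniform in total variation.

\begin{lem}\label{lem:spread}
There is an absolute $\epsilon\in(0,1)$ such that, for every $m$, there is an isometry $F:\R^m\to\R^{d_0}$ with
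\begin{equation}\label{eq:spread}
 \sum_j\theta_j(Fv)_j^2\le\tfrac1{16}\norm v^2\qquad\text{for all $v$ and all $\theta\in[0,1]^{d_0}$ of mean at most $\epsilon$.}
\end{equation}
It can be constructed deterministically in polynomial time with $d_0\le m\Lambda(m)$, such that $F$ and $F^*$ are applied in $O(d_0\log d_0)$ operations. A random $F$ with $d_0\le Cm$ satisfies \eqref{eq:spread} with probability at least $1-2e^{-m}$.
\end{lem}
\begin{proof}
\emph{One step.} Let $m>m_*$, where $m_*$ is a large absolute constant. We construct an isometry $\C^m\to(\C^{m'})^R$, with $m'\le m^{0.9}$ and $2m\le Rm'\le m(\log m)^C$, such that the $R$ block energies of every unit vector are within $7/\log m$ of uniform in total variation.

Take a prime $q\in[m,2m]$, pad vectors to length $q$, and put $B=\lceil\log m\rceil$ and $\delta=1/B$. The chirps
\[
 \varphi_{a,x}(j)=q^{-1/2}e^{2\pi\mathrm i(aj^2+xj)/q},\qquad (a,x)\in\mathcal X=[B]\times[q],
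\]
form $B$ orthonormal bases. Inner products between different bases have modulus $q^{-1/2}$. The map $v\mapsto(B^{-1/2}\langle v,\varphi_{a,x}\rangle)_{a,x}$ is an isometry. For unit $v$, Gershgorin's theorem shows that any set of at most $\sqrt q$ of its coordinates has energy at most $2\delta$. This applies to the coordinates of energy above $q^{-1/2}$. Removing them and renormalizing, we see that the energy distribution on $\mathcal X$ is within $2\delta$ of one with atoms at most $2q^{-1/2}$.

Let $E:\mathcal X\times[D]\to[R]$ be an extractor for such distributions, with error $\delta$, $D\le(\log m)^C$ and $R\asymp m^{1/4}$. Replace each coordinate $\xi\in\mathcal X$ by $D$ copies scaled by $D^{-1/2}$, and assign copy $j$ to block $E(\xi,j)$. The block energies are within $3\delta$ of uniform.

Give each block $m'=\lceil2|\mathcal X|D/R\rceil$ slots. Applying the extractor property to the uniform distribution on $\mathcal X$ shows that at most a fraction $\delta$ of the blocks overflow. These blocks carry energy at most $4\delta$. Move their surplus entries to free slots, and fill the remaining slots with zeros. The distance to uniform is now at most $7\delta$, as required.

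\emph{Iteration.} Apply the step to every block, and repeat until the block size is at most $m_*$. Then split all entries into real and imaginary parts. There are $O(\log\log(m+16))$ levels, so $d_0\le m\Lambda(m)$. The total variation errors add up. Since the logarithms of the block sizes decay geometrically, the final block energies are within $70/\log m_*\le1/32$ of uniform.

The final blocks have a common size of at most $2m_*$. The maximum of $\theta$ on a block therefore has average at most $2m_*\epsilon$ over the blocks. For unit $v$, the sum in \eqref{eq:spread} is at most $2m_*\epsilon+1/32$, so $\epsilon\le1/(64m_*)$ suffices. Each level consists of diagonal scalings, fast Fourier transforms and copying, and it at least doubles the total length. This gives the running time.

\emph{Random variant.} For a standard Gaussian $a\times m$ matrix, each of the bounds $s_{\max}\le\sqrt a+\sqrt m+x$ and $s_{\min}\ge\sqrt a-\sqrt m-x$ fails with probability at most $e^{-x^2/2}$ \cite[Ch.~9]{FR}. Let $G$ be such a matrix with $d_0=\lceil Cm\rceil$ rows, with $\epsilon$ small and $C$ large. By a union bound, with probability at least $1-2e^{-m}$ we have $s_{\min}(G)\ge\sqrt{d_0}/2$, and all submatrices with $\lceil\epsilon d_0\rceil$ rows have norm at most $\sqrt{d_0}/8$. Take $F=G(G^*G)^{-1/2}$. The sum in \eqref{eq:spread} is at most the energy of the $\lceil\epsilon d_0\rceil$ largest entries of $Fv$, which proves the claim.
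\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The code.} Take $F$ and $d_0$ from Lemma~\ref{lem:spread}, and put
\[
 r=2,\qquad K=\lceil20rs/\epsilon\rceil,\qquad u=\lceil\sqrt{d_0/K}\rceil,\qquad\lambda=ru^2 .
\]
Choose a prime $p$ with $Ku<p\le2Ku$. Then $u(p-1)\ge d_0$, and $2p(p-1)\le16K(d_0+K)\le\mu$ by the assumption on $\mu$. Let $d$ be the largest multiple of $d_0$ not exceeding $u(p-1)$. Let $\Gamma=\{\gamma_1,\dots,\gamma_d\}$ be a subset of the set from Lemma~\ref{lem:times} with $N=1$, and put $t=\lfloor\epsilon d/5\rfloor$. Since $d\ge Ku^2/2$,
\begin{equation}\label{eq:params}
 2s\lambda\le t,\qquad d/t\le10/\epsilon,\qquad sd\le\mu .
\end{equation}
Replace $F$ by $d/d_0$ stacked copies of it, scaled to remain an isometry. For a set $I$ of rows, let $\theta_j$ be the fraction of the copies of row $j$ that lie in $I$. Then \eqref{eq:spread} gives
\begin{equation}\label{eq:flat}
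 \norm{(Fv)_I}\le\tfrac14\norm v\qquad\text{whenever }|I|\le5t .
\end{equation}
Define $(Uv)_{\gamma_j}=(Fv)_j$, and let $Uv$ vanish outside $\Gamma$.

\emph{The decoder.} For each delay $k$, write $y^k=(y_{\gamma_j+k})_{j=1}^d$. Let $\Pi=FF^*$, and let $H$ keep the $2t$ entries of a vector that are largest in modulus.
\begin{enumerate}
\item Let $a_k$ be the $3t$-th largest modulus of an entry of $y^k$. Let $\hat T$ consist of $s$ delays with the largest $a_k$.
\item For each $k\in\hat T$, start from $o^{(0)}=0$ and perform $J=\lceil\log_8(\sqrt s/\eta)\rceil$ steps of
\[
 o^{(j+1)}=H\big(y^k-\Pi(y^k-o^{(j)})\big).
\]
\item Return $\hat v_k=F^*(y^k-o^{(J)})$ for $k\in\hat T$, and $\hat v_k=0$ otherwise.
\end{enumerate}

\emph{Interference consists of outliers and a small remainder.} Fix $T$, and put
\[
 T'=T\cup\hat T,\qquad z=\sum_{l\notin T'}\tau_lUv_l,\qquad \rho=\norm e+s^{-1/2}\sum_{l\notin T}\norm{v_l}.
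\]
For $k\in T'$, let $P_k$ be the set of points of $\Gamma+k$ that lie in no $\Gamma+l$ with $l\in T'\setminus\{k\}$. The sets $P_k$ are pairwise disjoint. By \eqref{eq:params}, $P_k$ omits at most $t$ points of $\Gamma+k$. Treat these omitted points as outliers, together with the $t$ points of $P_k$ where $|z|$ is largest. This gives
\begin{equation}\label{eq:split}
 y^k=Fv_k+o_k+\xi_k,\qquad|\supp o_k|\le2t,
\end{equation}
where $\xi_k$ is the restriction of $e+z$ to the rest of $P_k$.

Deleting the $t$ largest entries of a vector leaves a Euclidean norm of at most $t^{-1/2}$ times its original $\ell_1$-norm. Moreover, each summand of $z$ has at most $\lambda$ non-zero entries in $P_k$. Therefore
\[
 \norm{\xi_k}\le\norm{e_{P_k}}+\sqrt{\lambda/t}\sum_{l\notin T'}\norm{(\tau_lUv_l)_{P_k}} .
\]
Minkowski's inequality and the disjointness of the $P_k$ now yield
\begin{equation}\label{eq:remainder}
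 \sum_{k\in T'}\norm{\xi_k}^2\le\rho^2 .
\end{equation}
The size of the outliers plays no role here. This is why no upper restricted isometry bound is needed.

\emph{Missed paths are weak.} Let $k\in T'$. At least $t$ of the $3t$ largest entries of $y^k$ lie outside $\supp o_k$, so
\[
 \sqrt t\,a_k\le\norm{v_k}+\norm{\xi_k}.
\]
If we delete those $3t$ entries and $\supp o_k$, all remaining entries have modulus at most $a_k$. By \eqref{eq:flat},
\[
 \sqrt d\,a_k\ge\tfrac34\norm{v_k}-\norm{\xi_k}.
\]
The sets $T\setminus\hat T$ and $\hat T\setminus T$ have equal size, and no $a_k$ on the first exceeds any $a_k$ on the second. With \eqref{eq:remainder}, we obtain
\begin{equation}\label{eq:missed}
 \norm{v_{T\setminus\hat T}}\le\tfrac43\Big(\sqrt{d/t}\,\big(\norm{v_{T^c}}+\rho\big)+\rho\Big).
\end{equation}

\emph{Selected paths are estimated accurately.} Fix $k\in\hat T$ and write $\zeta_j=o^{(j)}-o_k$, which is $4t$-sparse. By \eqref{eq:split}, the argument of $H$ is $o_k+\Pi\zeta_j+(\id-\Pi)\xi_k$. Let $I=\supp o^{(j+1)}\cup\supp o_k$. Since $H$ returns a best $2t$-sparse approximation, two applications of \eqref{eq:flat} give
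\[
 \norm{\zeta_{j+1}}\le2\norm{(\Pi\zeta_j+(\id-\Pi)\xi_k)_I}\le\tfrac18\norm{\zeta_j}+2\norm{\xi_k}.
\]
Hence $\norm{\zeta_J}\le8^{-J}\norm{o_k}+\frac{16}7\norm{\xi_k}$. We also have
$\frac34\norm{o_k}\le\norm{(\id-\Pi)o_k}\le\norm y+\norm{\xi_k}$. Since $\hat v_k-v_k=F^*(\xi_k-\zeta_J)$,
\[
 \norm{\hat v_k-v_k}\le\norm{\xi_k}+\tfrac14\norm{\zeta_J}\le2\norm{\xi_k}+8^{-J}\norm y .
\]
By \eqref{eq:remainder}, the error on $\hat T$ is at most $2\rho+\eta\norm y$. The error outside $\hat T$ is at most $\norm{v_{T\setminus\hat T}}+\norm{v_{T^c}}$. Together with \eqref{eq:missed} and \eqref{eq:params}, this proves \eqref{eq:error}.

\emph{Running time.} We have $a_k\ge\theta$ exactly when $\Gamma+k$ contains at least $3t$ points $x$ with $|y_x|\ge\theta$. For fixed $\theta$, all these counts form one circular correlation. Each $a_k$ is one of the numbers $|y_x|$. A binary search over these numbers thus finds $\hat T$ in $O(\mu\log^2\mu)$ operations. The other steps cost $O(sJd\log d)$ for the deterministic $F$ and $O(sJd(m+\log d))$ for the random one. It remains to use $sd\le\mu$.
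\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) The normalization forces $\kappa\ge1$. Injectivity gives $\mu\ge s\sigma$, which settles the case $n<64\sigma$.

Otherwise put $q=\lfloor n/\sigma\rfloor$. In each of $s$ fixed blocks, mark $\sigma$ disjoint segments of length $q$. A word in $[q]^{s\sigma}$ selects one position per segment. A greedy choice gives at least $(q/4)^{s\sigma/2}$ words at mutual Hamming distance at least $s\sigma/2$. For each word, place signs $\pm1$ on the selected positions. By averaging over the signs, we can arrange $\norm{\calC(w)}^2\le s\sigma$. The resulting vectors have mutual distances at least $\sqrt{s\sigma}$. By \eqref{eq:stable} and a comparison of volumes in $\R^\mu$,
\[
 (q/4)^{s\sigma/2}\le(1+2\kappa)^\mu .
\]

(ii) Let $b,b'$ be distinct standard basis vectors. By \eqref{eq:stable}, $Qb$ and $Qb'$ are non-zero. The distinct tensors $(Qb')\otimes b$ and $(Qb)\otimes b'$ have the same image, since convolution is commutative. They would both be $(s,\sigma)$-sparse if $|\Gamma|\le s$. Hence $|\Gamma|>s$. The additional assumption gives $\mu\ge s|\Gamma|/2$.
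\end{proof}

\section{Multiuser case}\label{sec:multi}
The decoder only uses that different echoes rarely collide. The echoes may as well come from different transmitters.
\smallskip

{\bf A multi-user model.}
User $i\in[N]$ has an encoder $Q_i=U_iA$ and a filter $h_i$. A single antenna observes
\begin{equation}\label{eq:mix}
 y=\sum_{i\in[N]}\sum_{k\in[\mu]}\tau_kQ_iw_{i,k}+e,
\end{equation}
where $w_i=h_i\otimes b_i$ in the communication setting. We call $w$ \emph{$(S,s,\sigma)$-sparse} if at most $S\le N$ of the $w_i$ are non-zero and each is $(s,\sigma)$-sparse.
\smallskip

{\bf Theoretical guarantee.}
\begin{theo}\label{th:multi}
Let $A$ satisfy \eqref{eq:outer}, put $r=2+\lceil2\log N/\log(2Ssm)\rceil$, and assume
\[
 \mu\ge C\,rSs\,\big(rSs+m\Lambda(m)\big).
\]
One can construct isometries $U_i$ deterministically, in time polynomial in $N$ and $\mu$, such that every $(S,s,\sigma)$-sparse $w$ is recovered from \eqref{eq:mix} with
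\[
 \norm{\hat w-w}\le\kappa_A\big(C\norm e+\eta\norm y\big)
\]
for any prescribed $\eta\in(0,1)$. The decoder uses $O(N\mu\log\mu\,\log(\mu/\eta))$ operations and at most $Ss$ calls of $\Delta$. With the random isometry of Lemma~\ref{lem:spread}, the error bound holds with probability at least $1-2e^{-m}$ when $\Lambda(m)$ is replaced by $1$.
\end{theo}
\begin{proof}
Choose the parameters as in the proof of Theorem~\ref{th:main}, with $Ss$ in place of $s$ and the present $r$. Then $p>\sqrt{Kd_0}\ge\sqrt{2Ssm}$, so $p^{r-2}\ge N$. Lemma~\ref{lem:times} supplies a set $\Gamma_i$ for each user. Let $U_i$ place $Fv$ on $d$ points of $\Gamma_i$.

Replace delays $k$ by pairs $(i,k)$, and the sets $\Gamma+k$ by the translates of these $d$-point sets. Distinct sets still meet in at most $\lambda$ points, which is the only property of the sets used in the error analysis. Each threshold in the binary search now costs $N$ correlations. We conclude as in Corollary~\ref{cor:main}.
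\end{proof}

If $N$ is polynomial in $Ssm$, then $r$ is bounded. If also $Ss\le m\asymp m_0$, a single mixture of length $Ss\,m_0^{1+o(1)}$ suffices. The proof of Proposition~\ref{prop:limits}(i), applied to $Ss$ blocks, shows that a length of order $Ss\,m_0$ is necessary for bounded noise amplification.

\section{A lower bound for the HiRIP}\label{sec:lower}
An unstructured Gaussian map from $(\R^n)^\mu$ to $\R^\mu$ has the HiRIP once $\mu\gtrsim s\log(e\mu/s)+sm_0$ \cite{hihtp}. This condition already holds for $\mu\ge Csm_0$. The bound \eqref{eq:known} contains additional factors that grow with $\mu$. We show that some such factor is needed for every encoder, even if only differences of bi-sparse tensors are tested.

\begin{theo}\label{th:lower}
Let $n\ge2$, $m_0\le\log\mu$ and $Q\in\R^{\mu,n}$. Suppose that
\begin{equation}\label{eq:twosided}
 \kappa^{-1}\norm w\le\norm{\calC(w)}\le\norm w
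\end{equation}
for all $w=h\otimes b-h'\otimes b'$, where $b,b'$ are $\sigma$-sparse and $h,h'$ are supported in a common set of size $s$. Then
\[
 \mu\ge c_\kappa\,s\,m_0^{0.7}(\log\mu)^{0.3},
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{theo}

{\bf Discussion.}
If $\delta_{(s,2\sigma)}(\calC)\le\delta<1$, then \eqref{eq:twosided} holds after rescaling, with $\kappa^2=(1+\delta)/(1-\delta)$. Hence no encoder attains the HiRIP at the unstructured rate $\mu\asymp sm_0$ when $m_0=o(\log\mu)$. The mixtures of Ref.~\cite{source} do not help, because with one active user they are all multiples of the same convolution. The proof uses both sides of \eqref{eq:twosided}, so it makes no claim about codes that only satisfy \eqref{eq:stable}.

\begin{proof}
We may assume that $\mu$ exceeds an absolute constant, since $s\le\mu$ and $m_0\le\log\mu$. Write $\mathrm e(x)=e^{2\pi\mathrm ix}$. We will find a codeword whose spectrum is small on a highly structured set, and a nearly sparse filter whose spectrum lies in that set.

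\emph{Step 1: nearly sparse filters.} Call a unit vector $z\in\C^n$ admissible if it is a complex combination of two real $\sigma$-sparse vectors. If $f\in\C^\mu$ is $s$-sparse, then \eqref{eq:twosided} applies to the real and imaginary parts of $f\otimes z$. Thus $\kappa^{-1}\norm f\le\norm{f*Qz}\le\norm f$.

Split an arbitrary $f$ into pieces $f_0,f_1,\dots$ of $s$ entries each, in decreasing order of modulus. Then $\sum_{j\ge1}\norm{f_j}\le\norm f_1/\sqrt s$, so
\begin{equation}\label{eq:compressible}
 \norm{f*Qz}\ge\kappa^{-1}\norm f-2\norm f_1/\sqrt s .
\end{equation}
Put $X_z(\omega)=\sum_k(Qz)_k\,\mathrm e(-k\omega/\mu)$ for $\omega\in\Z_\mu$. Since $\norm{Qz}\le1$, the mean of $|X_z|^2$ is at most $1$.

\emph{Step 2: many quiet windows.} We claim that there are an admissible $z$, an integer $B$ with $c_\kappa m_0\le B\le m_0$, and a set $\Omega\subset\Z_\mu$ such that
\begin{equation}\label{eq:quiet}
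 |X_z(\omega+j)|\le\frac1{2\kappa}\quad(\omega\in\Omega,\ |j|<B),\qquad |\Omega|\ge2e^{-L}\mu ,
\end{equation}
where $L=C_\kappa m_0\ge1$ and $C_\kappa$ depends only on $\kappa$.

Let $B=\lfloor c_1m_0/\log(2\kappa)\rfloor$ for a small absolute constant $c_1$. Assume first that $B\ge1$, so that $m_0$ is large. There is a set $\mathcal B$ of at least $e^{cm_0}$ real $\sigma$-sparse unit vectors with mutual distances at least $1/2$. For $n\ge64\sigma$, use the words from the proof of Proposition~\ref{prop:limits} with $s=1$. Otherwise, use a maximal $1/2$-separated subset of the unit sphere of $\R^\sigma$, which has at least $2^{\sigma-1}$ points.

For at least half of the pairs $(b,\omega)\in\mathcal B\times\Z_\mu$, the window $(X_b(\omega+j))_{|j|<B}$ has norm at most $2\sqrt B$. By a volume estimate, this ball in $\R^{4B-2}$ meets at most $G=(C\kappa)^{4B}$ cubes of a grid with side $1/(8\kappa)$. For small $c_1$, we have $8G\le|\mathcal B|$.

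By the Cauchy--Schwarz inequality, at least $|\mathcal B|^2\mu/(4G)$ triples $(b,b',\omega)$ have both windows in the same cube. At most $|\mathcal B|\mu$ of them have $b=b'$. Some pair $b\ne b'$ therefore shares a cube for at least $\mu/(8G)$ frequencies $\omega$. These frequencies and $z=(b-b')/\norm{b-b'}$ satisfy \eqref{eq:quiet}.

If the formula gives $B=0$, then $m_0$ is bounded in terms of $\kappa$, and we take $B=1$ instead. Every unit vector supported on the first two coordinates is admissible. For at least half of the $\omega$, the functional $z\mapsto X_z(\omega)$ on $\C^2$ has norm at most $2$, and it always vanishes at some unit vector. The unit sphere of $\C^2$ has a $1/(4\kappa)$-net with at most $(9\kappa)^4$ points. One of these points satisfies $|X_z(\omega)|\le1/(2\kappa)$ for at least $\mu/(2(9\kappa)^4)$ frequencies. This proves the claim.

\emph{Step 3: a cube of quiet windows.} The function $|1+\mathrm e(x)|$ has mean $4/\pi<2^{0.35}$. By uniform approximation, we can fix a real trigonometric polynomial $P$ with $P(x)\ge|1+\mathrm e(x)|$ and mean at most $2^{0.35}$. Its degree $D\ge1$ is an absolute constant.

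Let $\ell\ge0$ be the largest integer with $2^\ell L\le\frac12\log\mu$, or $\ell=0$ if there is none. In either case,
\begin{equation}\label{eq:dimension}
 \frac{\log\mu}{4L}\le2^\ell\le\log\mu .
\end{equation}
We choose $a_1,\dots,a_\ell\in\Z_\mu$ in turn, setting $\Omega_0=\Omega$ and $\Omega_i=\Omega_{i-1}\cap(\Omega_{i-1}-a_i)$. We require $|\Omega_i|\ge2e^{-2^iL}\mu$, and
\begin{equation}\label{eq:free}
 j+\sum_it_ia_i\not\equiv0\pmod\mu
\end{equation}
for all non-zero integer tuples with $|j|\le2B$ and $|t_i|\le D$.

The latter condition holds when all $t_i$ vanish, since $2B<\mu$. At step $i$, a congruence with $t_i\ne0$ has at most $D$ solutions $a_i$. The number of excluded values of $a_i$ is thus at most
\[
 D(4B+1)(2D+1)^\ell\le(\log\mu)^C\le\sqrt\mu\le|\Omega_{i-1}|/2 .
\]
We have $\sum_a|\Omega_{i-1}\cap(\Omega_{i-1}-a)|=|\Omega_{i-1}|^2$, and the excluded values contribute at most half of this sum.Some allowed $a_i$ therefore gives $|\Omega_i|\ge|\Omega_{i-1}|^2/(2\mu)$, which completes the induction.

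\emph{Step 4: the filter.} Pick $\omega\in\Omega_\ell$. Then $\omega+\sum_{i\in I}a_i\in\Omega$ for every $I\subset\{1,\dots,\ell\}$. With the non-negative Fej\'er kernel $\Phi(x)=\sum_{|j|<B}(1-|j|/B)\,\mathrm e(jx)$, define
\[
 f_k=\mathrm e(\omega k/\mu)\,\Phi(k/\mu)\prod_{i=1}^\ell\big(1+\mathrm e(a_ik/\mu)\big).
\]
All frequencies of $f$ lie in the windows of \eqref{eq:quiet}, so $\norm{f*Qz}\le\norm f/(2\kappa)$. By \eqref{eq:free}, the frequencies in the expansion of $f$ are distinct, whence $\norm f^2\ge\mu2^\ell B/2$. Also by \eqref{eq:free}, only the product of the constant terms contributes to the sum in
\[
 \norm f_1\le\sum_k\Phi(k/\mu)\prod_{i=1}^\ell P(a_ik/\mu)\le\mu\,2^{0.35\ell}.
\]
Inserting these estimates into \eqref{eq:compressible} gives
\[
 s\le16\kappa^2\frac{\norm f_1^2}{\norm f^2}\le\frac{32\kappa^2\mu}{B\,2^{0.3\ell}} .
\]
The theorem follows from $B\ge c_\kappa m_0$ and \eqref{eq:dimension}.
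\end{proof}

\section*{Conclusion}
When the number of paths is at most the codeword length $m$, the Gaussian inner code of Ref.~\cite{source} can be replaced by a deterministic one of length $s\,m^{1+o(1)}$. The code is stable, is decoded in near-linear time, and extends to several users on one antenna. If one insists on the HiRIP, a loss growing with $\mu$ is unavoidable for every encoder with $n\ge2$ and $\sigma\log(en/\sigma)=o(\log\mu)$. We do not know a deterministic code of nearly optimal length for $s\gg m$, nor the optimal exponent of $\log\mu$ in Theorem~\ref{th:lower}.

\end{document}
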